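# TIME CONSISTENT GROWTH & MAXIMIN DISCOUNTING: A CHARACTERIZATION FOR CONCAVE CRITERIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner ranks bounded payoff streams by a concave, strictly increasing criterion that is continuous for bounded pointwise convergence, and applies it afresh at every date. This article asks when her optimal plans are time consistent in deterministic concave growth models with one capital stock.

Suppose that the criterion respects the unanimity of exponential discounters whose discount factors form a compact subset of $(0,1)$. It is then time consistent in every smooth one-sector economy if and only if it selects there the same plans as the maximin rule over an interval of their discount factors. With finitely many discounters, only dictatorship remains.

Without unanimity, the variational criteria that are time consistent in all one-sector economies are characterized. Multiple priors criteria are classified on three classes of economies. On the supermodular class, they are time consistent exactly when the priors lie between the geometric weights of an interval and Wakai's rectangular set. Without supermodularity, only the rectangular set is left.

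**Keywords:** maximin principle, time consistency, heterogeneous discounting, recursive utility, supermodularity.

## CONTENTS

1. Introduction
2. Criteria & Economies
3. Necessary Conditions & a Sufficient Condition
4. The Aggregation of Discount Factors
5. The Functional Equation & the Classification of Criteria
6. Comparison with the Literature
7. Examples

A–G. Proofs

## 1. INTRODUCTION

Optimal growth theory usually evaluates a stream of payoffs $u_t=V(x_t,x_{t+1})$ by

$$v_\delta(u)=(1-\delta)\sum_{t=0}^\infty\delta^tu_t .$$

Since Strotz [18] and Koopmans [14], a main justification has been time consistency: a planner who optimizes again tomorrow should confirm today's plan. This justification sits badly with disagreement about $\delta$. Zuber [21] and Jackson & Yariv [13] show that Paretian social preferences that are stationary must follow a single discount factor.

Drugeon, Ha-Huy & Nguyen [8] found a way around the difficulty. They study the criterion of Chambers & Echenique [6],

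$$U^{MM}_{\mathcal D}(u)=\min_{\delta\in\mathcal D}v_\delta(u),\qquad \mathcal D=[\underline\delta,\bar\delta]\subset(0,1). \tag{MM}$$

When $\underline\delta<\bar\delta$, it is neither dictatorial nor recursive. Yet in a concave supermodular economy with one capital stock, its optimal plans are time consistent and its value function solves

$$W(x)=\sup_{y\in\Gamma(x)}\min_{\delta\in\mathcal D}\{(1-\delta)V(x,y)+\delta W(y)\}. \tag{FE}$$

Consistency of plans in growth models is therefore weaker than recursivity of preferences. The natural questions are how much weaker it is, and whether (MM) is one of many rules that exploit the gap. This article gives three answers for concave, strictly increasing and continuous criteria.

First, among such criteria, (MM) is essentially the only consistent way of aggregating discount factors. Theorem 1 considers a criterion that respects unanimity over a compact set $S\subset(0,1)$ of discount factors. It is time consistent in all smooth one-sector economies if and only if it selects the plans of (MM) for some interval $\mathcal D\subset S$. No additivity, homogeneity or differentiability is assumed. Both the worst-case behaviour and the connectedness of $\mathcal D$ are conclusions.

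Second, Theorem 2 drops unanimity and treats variational criteria, namely those that value a constant stream at its level. Consistency in one-sector economies amounts to recursivity on monotone streams together with one family of inequalities. A stationary functional equation then always holds.

Third, Theorem 3 treats the multiple priors criteria of Gilboa & Schmeidler [12],

$$U_\Delta(u)=\min_{\pi\in\Delta}\sum_{t=0}^\infty\pi_tu_t , \tag{GS}$$

where $\Delta$ is a compact convex set of strictly positive weights. It lists all the sets $\Delta$ that are consistent in one-sector economies, in supermodular economies, and in arbitrary concave economies with one stock.

The difficult direction is necessity. A stationary concave economy cannot confront the planner with arbitrary choices, and nothing is known in advance about the shape of her plans. The main device is a saving problem whose interest factor tends to infinity or to zero. Each date then operates on its own segment of the utility function, so a stationary economy imitates a budget problem with freely chosen dated prices.

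Section 2 sets out the model. Section 3 states the two propositions on which the rest depends, and Sections 4 and 5 state the theorems. Section 6 discusses earlier work and Section 7 gives examples. The proofs are in the Appendix.

## 2. CRITERIA & ECONOMIES

A *stream* is an element $u=(u_0,u_1,\dots)$ of $\ell^\infty$. Its shift is $\sigma u=(u_1,u_2,\dots)$, and a real number is identified with the corresponding constant stream. A stream is *monotone* if it is nondecreasing or nonincreasing. A *criterion* is a function $U:\ell^\infty\to\mathbb R$ with three properties.

**ASSUMPTION U1.** $U$ is concave.

**ASSUMPTION U2.** If $u\ge u'$ and $u\ne u'$, then $U(u)>U(u')$.

**ASSUMPTION U3.** If the streams $u^n$ are uniformly bounded and converge to $u$ at each date, then $U(u^n)\to U(u)$.

The *constant equivalent* $C(u)$ is the unique number with $U(C(u))=U(u)$. It ranks streams as $U$ does.

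A criterion is *variational* if $U(c)=c$ for every constant $c$. In that case $C=U$ and $U(u+c)=U(u)+c$. Indeed, concavity gives $U((1-\lambda)u+c)\ge(1-\lambda)U(u)+c$; let $\lambda\to0$, and then repeat with $u+c$ and $-c$. These are the concave translation invariant functionals familiar from Maccheroni, Marinacci & Rustichini [16].

A *weight* is a sequence $\pi\ge0$ that sums to one. Write

$$\pi\cdot u=\sum_t\pi_tu_t,\qquad T_t=\sum_{s\ge t}\pi_s,\qquad \gamma^\delta_t=(1-\delta)\delta^t .$$

In (GS), $\Delta$ is always a nonempty, convex, $\ell^1$-compact set of strictly positive weights, so $U_\Delta$ is a variational criterion.

An *economy* consists of $X=[0,M]$, a correspondence $\Gamma$ and a payoff $V$, as follows.

**ASSUMPTION T.** $\Gamma(x)=[0,f(x)]$, where $f:X\to X$ is continuous, concave and nondecreasing.

**ASSUMPTION V.** $V$ is continuous and concave on the graph of $\Gamma$, nondecreasing in its first variable and nonincreasing in its second.

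When $\Gamma\equiv X$, any compact interval may serve as $X$, by translation. An economy is called

- *strictly concave* if $V$ is strictly concave;
- *supermodular* if $V(x',y')+V(x,y)\ge V(x',y)+V(x,y')$ whenever $x\le x'$ and $y\le y'\le f(x)$;
- *one-sector* if $f(0)=0$ and $V(x,y)=h(f(x)-y)$, with $h$ continuous, concave and nondecreasing on $[0,M]$;
- *regular* if it is one-sector and $f,h$ are strictly concave and $C^1$ on $(0,M]$, with positive derivatives that tend to infinity at $0$.

Regular economies are the smooth textbook ones. They are strictly concave, and all one-sector economies are supermodular.

A path from $x_0$ is *optimal* if its stream $(V(x_t,x_{t+1}))_{t\ge0}$ maximizes $U$ subject to $x_{t+1}\in\Gamma(x_t)$. The maximum is denoted $J(x_0)$.

**DEFINITION.** $U$ is *consistent* in an economy if from every $x_0$ there is a path such that, for every $t\ge0$, the tail $(x_t,x_{t+1},\dots)$ is optimal from $x_t$.

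Optimal paths are unique in strictly concave economies. Consistency then means that they are the orbits of the policy function $\varphi:x_0\mapsto x_1$.

**LEMMA 1. [LIMITS OF ECONOMIES]** *Let $U$ be a criterion.*

*(i) Optimal paths exist, and the correspondence from $x_0$ to the optimal paths has a closed graph.*

*(ii) Suppose that $f_n\to f$ and $V_n(x,sf_n(x))\to V(x,sf(x))$ uniformly in $(x,s)\in X\times[0,1]$. Then the value functions converge, and consistency in every $(f_n,V_n)$ implies consistency in $(f,V)$.*

*(iii) Every one-sector economy is such a limit of regular economies. Every supermodular economy is such a limit of strictly concave supermodular economies.*

Let $N(u)$ be the set of weights that *support* $U$ at $u$, in the sense that $\pi\cdot a\le\pi\cdot u$ implies $U(a)\le U(u)$.

**LEMMA 2. [SUPPORTING WEIGHTS]** *Let $U$ be a criterion.*

*(i) If $u$ maximizes $U$ on a convex set $Z$, it also maximizes $\pi\cdot z$ on $Z$ for some $\pi\in N(u)$. In particular $N(u)\neq\emptyset$, and an optimal path with stream $u$ maximizes $\sum_t\pi_tV(x_t,x_{t+1})$ for some $\pi\in N(u)$.*

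*(ii) A weight $\pi$ belongs to $N(u)$ if and only if, for each finitely supported $e$ with $\pi\cdot e<0$, one has $U(u+\varepsilon e)\le U(u)$ for all small $\varepsilon>0$.*

*(iii) Every $\pi\in N(u)$ is strictly positive and satisfies $\pi\cdot u\le C(u)$. If $U$ is variational, then $U(a)\le U(u)+\pi\cdot(a-u)$ for all $a$. If $U=U_\Delta$, then $\pi\in\Delta$ and $\pi\cdot u=U(u)$.*

*(iv) If $C=v_\delta$ on all nondecreasing streams, or on all nonincreasing streams, then $C\le v_\delta$ everywhere.*

## 3. NECESSARY CONDITIONS & A SUFFICIENT CONDITION

The first proposition describes what consistency in the textbook model reveals about an otherwise arbitrary criterion.

**PROPOSITION 1. [RECURSIVITY ON MONOTONE STREAMS]** *Let $U$ be a criterion that is consistent in every regular economy.*

*(i) For every monotone stream $u$,*

$$U(u)=U\big(u_0,C(\sigma u),C(\sigma u),\dots\big).$$

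*(ii) The set $\{\delta\in(0,1):C\le v_\delta\}$ is an interval, possibly empty.*

For $\mathcal D=[\underline\delta,\bar\delta]\subset(0,1)$, possibly a single point, define three nested sets of weights:

$$\begin{aligned}
\mathcal G(\mathcal D)&=\{\gamma^\delta:\delta\in\mathcal D\},\\
\mathcal R(\mathcal D)&=\{\pi:\ \underline\delta\,T_t\le T_{t+1}\le\bar\delta\,T_t\ \text{ for all }t\},\\
\mathcal B(\mathcal D)&=\{\pi:\ \underline\delta^{\,t}\le T_t\le\bar\delta^{\,t}\ \text{ for all }t\}.
\end{aligned}$$

The first generates (MM). The second generates the recursive criterion of Wakai [20], $U^W_{\mathcal D}=U_{\mathcal R(\mathcal D)}$, which satisfies

$$U^W_{\mathcal D}(u)=\min_{\delta\in\mathcal D}\{(1-\delta)u_0+\delta U^W_{\mathcal D}(\sigma u)\}. \tag{1}$$

The next statement is in substance Theorem 1 of [8]. A short proof is included because the present assumptions are different.

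**PROPOSITION 2. [CRITERIA BETWEEN WAKAI AND MAXIMIN]** *Let $U$ be a criterion with $U^W_{\mathcal D}\le C\le U^{MM}_{\mathcal D}$. In every supermodular economy, $U$ is consistent and the maximum of $C$ is the unique bounded solution of (FE). If the economy is also strictly concave, $U$ and $U^{MM}_{\mathcal D}$ have the same optimal paths.*

## 4. THE AGGREGATION OF DISCOUNT FACTORS

Let $S$ be a nonempty compact subset of $(0,1)$, representing the discount factors of citizens or experts. A criterion is *Paretian* for $S$ if $U(u)\ge U(u')$ whenever $v_\delta(u)\ge v_\delta(u')$ for all $\delta\in S$.

**THEOREM 1. [UNANIMITY & CONSISTENCY IMPLY MAXIMIN PLANS]** *Let $U$ satisfy U1–U3 and be Paretian for $S$. The following are equivalent.*

*(a) $U$ is consistent in every regular economy.*

*(b) $U$ is consistent in every supermodular economy.*

*(c) There is a compact interval $\mathcal D\subset S$ such that $U^W_{\mathcal D}\le C\le U^{MM}_{\mathcal D}$.*

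*(d) There is a compact interval $\mathcal D\subset S$ such that $U$ and $U^{MM}_{\mathcal D}$ select the same path from every stock of every strictly concave supermodular economy.*

*The interval in (c) is unique. If it contains $\min S$, then $C=U^{MM}_{\mathcal D}$.*

The two bounds in (c) coincide when $\mathcal D$ is a point, which gives the following consequence.

**COROLLARY 1. [DICTATORSHIP]** *Suppose that $S$ contains no interval of positive length, as when $S$ is finite. A Paretian criterion is consistent in every regular economy if and only if $C=v_\delta$ for some $\delta\in S$.*

A consistent compromise between two discount factors thus requires that every intermediate factor be represented too.

## 5. THE FUNCTIONAL EQUATION & THE CLASSIFICATION OF CRITERIA

Unanimity is now dropped. For a variational criterion, set

$$g(z)=U(0,z,z,\dots),\qquad A(a,w)=U(a,w,w,\dots)=a+g(w-a).$$

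The function $g$ is concave, and both $g(z)$ and $z-g(z)$ are strictly increasing. All its supergradients therefore lie in $(0,1)$. Put $\mathcal D=[\underline\delta,\bar\delta]=[g'(0+),g'(0-)]$.

**THEOREM 2. [VARIATIONAL CRITERIA]** *For a variational criterion $U$, the following are equivalent.*

*(a) $U$ is consistent in every regular economy.*

*(b) $U$ is consistent in every one-sector economy.*

*(c) $U$ satisfies both*

$$U(u)=A(u_0,U(\sigma u))\quad\text{for every monotone stream }u, \tag{2}$$

$$U\le v_\delta\quad\text{for every }\delta\in\mathcal D. \tag{3}$$

*In that case, in every one-sector economy, $J$ is the unique bounded solution of*

$$J(x)=\sup_{y\in\Gamma(x)}A\big(V(x,y),J(y)\big). \tag{4}$$

For the criteria (GS), one has $\underline\delta=\min_\Delta T_1$ and $\bar\delta=\max_\Delta T_1$, and (4) becomes (FE). For them the classification extends to larger classes of economies.

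**THEOREM 3. [MULTIPLE PRIORS]** *Let $\Delta$ be a nonempty, convex, $\ell^1$-compact set of strictly positive weights, and let $\mathcal D=[\min_\Delta T_1,\max_\Delta T_1]$. Then $U_\Delta$ is consistent*

*(i) in every one-sector economy if and only if $\mathcal G(\mathcal D)\subset\Delta\subset\mathcal B(\mathcal D)$;*

*(ii) in every supermodular economy if and only if $\mathcal G(\mathcal D)\subset\Delta\subset\mathcal R(\mathcal D)$;*

*(iii) in every economy satisfying T and V if and only if $\Delta=\mathcal R(\mathcal D)$.*

*In each case, the value function solves (FE) on the corresponding class of economies.*

Part (iii) shows that supermodularity cannot simply be removed from [8]. Once it is dropped, one capital stock is enough to detect every failure of recursivity in (GS).

**REMARK 1.** For criteria that are neither Paretian nor variational, Propositions 1 and 2 give necessary conditions and a sufficient one, but no equivalence is claimed.

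## 6. COMPARISON WITH THE LITERATURE

### 6.1 OPTIMIZATION & DYNAMIC PROGRAMMING

**DRUGEON, HA-HUY & NGUYEN [8].** This is the closest work and the origin of the question. It proves that one family of criteria is consistent, and that the optimal paths solve fixed discount problems. Proposition 2 rests on that idea. Proposition 1 and the necessity parts of the three theorems have no counterpart there.

The June 2017 version of [8] also suggests that its argument extends to disconnected sets of discount factors. Equation (FE) does still yield a stationary rule, because it involves only the extreme factors. Example 7.1 shows that this rule can fail to solve the maximin problem.

**STROTZ [18] AND BLACKORBY, NISSEN, PRIMONT & RUSSELL [4].** These authors relate consistent planning to exponential discounting and to separability of the future. When $\Delta$ is a point, Theorem 3(i) returns Strotz's conclusion. The passage from marginal rates of substitution to separability goes back to Leontief [15]. Here those rates must be extracted from stationary concave economies alone, which is why one-sector economies force separability only on monotone streams.

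**BEALS & KOOPMANS [2] AND GEOFFARD [11].** Growth under recursive utility is studied in [2], and the aggregator $A$ is a discrete time version of the variational utility of [11]. In Theorem 2 the recursive problem is derived from consistency instead of being assumed.

**AFRIAT [1] AND BOLDRIN & MONTRUCCHIO [5].** Appendix G constructs economies with prescribed optimal paths, in the spirit of [5]. Its last construction uses the minimum of affine functions introduced in [1].

### 6.2 DECISION THEORY

**ZUBER [21] AND JACKSON & YARIV [13].** Their impossibility theorems impose consistency on the whole preference relation. Corollary 1 imposes it only on optimal plans in the textbook growth model. It does assume concavity and a common payoff, so the results are not nested. Known escapes give up time invariance (Millner & Heal [17]) or modify the Pareto condition (Feng & Ke [10]). Theorem 1 keeps both, and identifies all the plans that then remain possible under U1–U3.

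**CHAMBERS & ECHENIQUE [6] AND WAKAI [20].** These two criteria come from different axioms. Theorem 3(ii) shows that, for a given $\mathcal D$, they are the largest and the smallest multiple priors criteria that are consistent in supermodular economies. The condition $\Delta=\mathcal R(\mathcal D)$ is a form of the rectangularity of Epstein & Schneider [9].

**DONG-XUAN & BICH [7].** These authors axiomatize the criteria $\min_\delta\{v_\delta+\kappa(\delta)\}$. Suppose that the minimum is over a compact $S\subset(0,1)$, on which $\kappa$ is finite and lower semicontinuous with minimum zero. If the criterion is consistent in regular economies, Theorem 1(c) applied to $(0,z,z,\dots)$ with $z\to\pm\infty$ gives $S\subset\mathcal D$. The criterion is then exactly (MM) on an interval.

**ZUBER & ASHEIM [22].** Their rank-discounted criterion agrees with discounted utilitarianism on nondecreasing streams, and they apply it to growth models. It is an earlier use of the idea that behaviour on monotone streams can govern optimal growth. Proposition 1 shows that, under U1–U3, recursivity on those streams is unavoidable.

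## 7. EXAMPLES

### 7.1 TWO DISCOUNT FACTORS

Let $U=\min\{v_{\delta_1},v_{\delta_2}\}$ with $\delta_1<\delta_2$. This criterion satisfies (2) but not (3). Take any regular economy with interior stocks $x^1<x^2$ such that $\delta_if'(x^i)=1$, and any $x_0\in(x^1,x^2)$. The optimal plan from $x_0$ is inconsistent, for the following reason.

By Lemma 2, the plan is optimal for a weight $\pi=\lambda\gamma^{\delta_1}+(1-\lambda)\gamma^{\delta_2}$ with $\pi\cdot u=U(u)$. If $\lambda=1$, it is the Ramsey path for $\delta_1$. Payoffs decrease along that path, so $v_{\delta_2}(u)<\pi\cdot u$, which is impossible. The case $\lambda=0$ is symmetric.

Suppose that all tails were optimal. By the Euler equations (7) below, each would be supported by a mixture that charges both factors. Hence $v_{\delta_1}(\sigma^tu)=v_{\delta_2}(\sigma^tu)=:w_t$ for all $t$. The two equations $w_t=(1-\delta_i)u_t+\delta_iw_{t+1}$ then force constant consumption.

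Consequently $f'(x_{t+1})=\pi_t/\pi_{t+1}$, which decreases strictly to $1/\delta_2$. For $t\ge1$,

$$x_{t+2}-x_{t+1}=f(x_{t+1})-f(x_t)\ge(x_{t+1}-x_t)/\delta_2>0 .$$

This contradicts the boundedness of the path.

### 7.2 THE CLASSES ARE DISTINCT

Let $\underline\delta<\bar\delta$. The ratios $T_{t+1}/T_t$ are nondecreasing for any mixture of geometric weights, so the closed convex hull of $\mathcal G(\mathcal D)$ is smaller than $\mathcal R(\mathcal D)$. Thus (MM) satisfies Theorem 3(ii) but not (iii).

Add to $\mathcal G(\mathcal D)$ the weight with $T_1=\bar\delta$ and $T_t=\underline\delta^{\,t}$ for $t\ge2$, and take the closed convex hull. Since $T_2<\underline\delta T_1$, this set satisfies (i) but not (ii).

Finally, take $S=[\frac14,\frac34]$, $\mathcal D=[\frac12,\frac34]$ and

$$U=\min\{U^{MM}_{\mathcal D},\ \tfrac12(v_{1/4}+v_{3/4})\}.$$

This Paretian criterion satisfies Theorem 1(c) and differs from $U^{MM}_{\mathcal D}$. Theorem 1 therefore determines plans, but cannot always determine the whole ranking.

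## A. PROOF OF LEMMA 1

*Proof.* Describe a path by $x_0$ and its saving rates $s\in[0,1]^{\mathbb N}$, with $x_{t+1}=s_tf(x_t)$. Give the limit economy the index $n=\infty$. By U3, welfare is jointly continuous in $(x_0,s,n)$ on a compact metrizable space. The maximum theorem gives (i) and the convergence of the values.

In each economy $n$, choose saving rates from $x_0$ all of whose tails are optimal, and extract a convergent subsequence. Every tail of the limit is optimal, by the closed graph property in $(x_0,n)$. This proves (ii).

For (iii), Bernstein polynomials $B_n$ preserve monotonicity, concavity and endpoint values. In the one-sector case take

$$f_n=(1-\tfrac1n)B_nf+\tfrac1n\sqrt{Mx},\qquad h_n=B_nh+\tfrac1n\sqrt c .$$

In the supermodular case take $V_n=V+(\sqrt x-y^2)/n$. QED

## B. PROOF OF LEMMA 2

*Proof.* (i) The function $U$ is concave and norm continuous. The optimality condition for concave programs gives a supergradient $p\in(\ell^\infty)^*$ at $u$ with $p(z-u)\le0$ on $Z$. By U2, $p$ is positive and nonzero. By U3,

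$$0\le p(\mathbf 1_{t\ge n})\le U(u)-U(u-\mathbf 1_{t\ge n})\to0 .$$

Hence $p\in\ell^1$, and its normalization belongs to $N(u)$. For an optimal path, let $Z$ be the convex set of streams dominated by a feasible stream.

(ii) Necessity is immediate. Conversely, suppose that $\pi\cdot a\le\pi\cdot u$ and $U(a)>U(u)$. Lower $a$ by a small constant, then replace it by $u$ after a remote date. By U3, this yields a finitely supported $e$ with $\pi\cdot e<0$ and $U(u+e)>U(u)$. Concavity gives $U(u+\varepsilon e)>U(u)$ for all $\varepsilon\in(0,1]$.

(iii) Strict positivity follows from U2. Applying the definition to the constant $\pi\cdot u$ gives $\pi\cdot u\le C(u)$. For variational $U$, apply it to the stream $a-\pi\cdot(a-u)$. For $U_\Delta$, the resulting inequality at $a=0$ and $a=2u$ gives $\pi\cdot u=U(u)$. Then $U(a)\le\pi\cdot a$ for all $a$, so $\pi\in\Delta$ by separation.

(iv) In the first case, (ii) gives $\gamma^\delta\in N(u)$ for every strictly increasing $u$. Given $a$, choose such a $u$ with $v_\delta(u)=v_\delta(a)$. Then $C(a)\le C(u)=v_\delta(a)$. The second case is symmetric. QED

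## C. PROOF OF PROPOSITION 1

By Lemma 1, $U$ is consistent in every one-sector economy.

*Proof of (i).* Fix $n\ge2$ and a stream $u=(u_0,\dots,u_{n-1},c,c,\dots)$. Assume either $u_0<\dots<u_{n-1}<c$, the *rising case*, or $u_0>\dots>u_{n-1}>c$, the *falling case*. Define

$$F(a_0,\dots,a_{n-1})=U(a_0,\dots,a_{n-1},c,c,\dots),\qquad G(a_1,\dots,a_{n-1})=U(a_1,\dots,a_{n-1},c,c,\dots).$$

Let $p$ be a supergradient of $F$ at $(u_0,\dots,u_{n-1})$. It is strictly positive. Steps 1–3 prove that

$$\lambda(p_1,\dots,p_{n-1})\in\partial G(u_1,\dots,u_{n-1})\quad\text{for some }\lambda>0. \tag{5}$$

**Step 1: a family of saving problems.** Divide a compact interval $I$ into closed intervals $I_0,\dots,I_{n-1}$ with disjoint interiors and with $u_t\in\operatorname{int}I_t$. Arrange that $c=\max I$ in the rising case and $c=\min I$ in the falling case. For $a\in I$ and $R>0$, put

$$k_t(a)=p_t\int_{I_t\cap(-\infty,a]}\exp(r-u_t)\,dr,\qquad k(a)=\sum_{t<n}R^tk_t(a).$$

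Each $k_t$ is strictly convex on $I_t$, and $k_t'(u_t)=p_t$.

All limits below are taken as $R\to\infty$ in the rising case and as $R\to0$ in the falling case. In both cases, $R^{s-t}\to0$ if $I_s$ lies below $I_t$, and $R^{s-t}\to\infty$ if it lies above. So $k$ is eventually convex. It is also strictly increasing and vanishes at $\min I$.

Let $h=k^{-1}$, extended by the constant $\max I$, and let $f(x)=\min\{Rx,M\}$, with $M$ large depending on $R$. This is a one-sector economy. The cost of an $I$-valued stream is

$$K(a)=\sum_{t\ge0}R^{-t}k(a_t).$$

The stream $a$ of any path from $x$ satisfies $K(a)\le f(x)$, by summing the resource constraints.

Conversely, if $K(a)\le f(x)$, the stocks $x_t=K(\sigma^ta)/R$, $t\ge1$, define a path from $x$ whose stream is at least $a$. Indeed $K(\sigma^ta)=k(a_t)+x_{t+1}$. The cap $M$ does not bind if $R<1$, nor if $R>1$ and $M\ge k(\max I)R/(R-1)$.

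If $b_t\in I_t$ for $t<n$ and $b_t=c$ for $t\ge n$, then

$$K(b)\to\sum_{t<n}k_t(b_t),\qquad K(\sigma b)/R\to\sum_{1\le t<n}k_t(b_t). \tag{6}$$

Here the dates $t\ge n$ contribute $O(1/R)$ in the rising case and zero in the falling case.

**Step 2: the optimal streams converge to $u$.** Take $M$ large enough that $f(x_0)=K(u)$ for some $x_0$. Let $a^R$ be the stream of a path from $x_0$ all of whose tails are optimal. Then $U(a^R)\ge U(u)$ and $K(a^R)\le K(u)$.

Let $a$ be a pointwise limit point of $a^R$. Each term $R^{s-t}k_s(a^R_t)$ is bounded, so $a_t\le\max I_t$ for $t<n$ and $a_t\le c$ for $t\ge n$. By (6),

$$\sum_{t<n}k_t(a_t)\le\sum_{t<n}k_t(u_t).$$

Set $\hat a_t=\max\{a_t,\min I_t\}$ for $t<n$, and $\hat a_t=c$ otherwise. Then $k_t(\hat a_t)=k_t(a_t)$, and

$$0\le U(a)-U(u)\le U(\hat a)-U(u)\le\sum_{t<n}p_t(\hat a_t-u_t)\le\sum_{t<n}\big(k_t(\hat a_t)-k_t(u_t)\big)\le0 .$$

Strict convexity gives $\hat a=u$, and U2 gives $a=\hat a$. Hence $a^R\to u$ pointwise.

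**Step 3: the choice at date 1.** Take $b$ as in (6), with $\sum_{1\le t<n}k_t(b_t)<\sum_{1\le t<n}k_t(u_t)$. Since $K(\sigma a^R)/R\ge\sum_{1\le t<n}k_t(a_t^R)$, eventually

$$K(\sigma b)<K(\sigma a^R)\le f(x_1),$$

where $x_1$ is the stock at date 1. Optimality of the tail gives $U(\sigma b)\le U(\sigma a^R)$. In the limit, $U(\sigma b)\le U(\sigma u)$.

Thus $G$ does not increase from $(u_1,\dots,u_{n-1})$ along any direction $e$ with $\sum_{t\ge1}p_te_t<0$. By concavity and continuity, this point maximizes $G$ on the corresponding closed half-space. The Kuhn–Tucker condition is (5), and $\lambda>0$ by U2.

**Step 4: integration.** Fix $u_0$ and $c$. Let $O$ be the open convex set of $z\in\mathbb R^{n-1}$ for which $(u_0,z,c)$ is strictly monotone. The claim is that, for $z,z'\in O$,

$$G(z')\ge G(z)\ \Longrightarrow\ F(u_0,z')\ge F(u_0,z).$$

Let $m$ be the constant vector with entries $\min\{u_0,c\}$. It lies in the closure of $O$ and strictly below every point of $O$. For $s\in[0,1]$, the point $z^s=(1-s)z+sz'$ satisfies $G(z^s)\ge G(z)>G(m)$. There is therefore a unique $r(s)\in(0,1]$ such that

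$$\zeta(s)=m+r(s)(z^s-m)\in O\quad\text{satisfies}\quad G(\zeta(s))=G(z).$$

On bounded sets, the coordinates of the supergradients of $G$ are bounded above and away from zero. Hence $r$ and $\zeta$ are Lipschitz.

Along a Lipschitz curve, the derivative of a finite concave function equals, almost everywhere, the product of the velocity with any supergradient. Since $G\circ\zeta$ is constant, (5) shows that $F(u_0,\zeta(s))$ is constant. As $\zeta(0)=z$ and $\zeta(1)\le z'$, the claim follows.

**Step 5: infinite streams.** Now let $u,u'$ be any nondecreasing streams with $u_0=u'_0$ and $U(\sigma u')>U(\sigma u)$. In both streams, add $t/n^2$ at each date $t<n$, and replace all later terms by one fixed large constant $c$. Step 4 applies for large $n$, and U3 gives $U(u')\ge U(u)$.

If $U(\sigma u')=U(\sigma u)$, raise either tail by $\varepsilon$ and let $\varepsilon\to0$. This gives $U(u')=U(u)$. Taking $u'=(u_0,C(\sigma u),C(\sigma u),\dots)$ proves the statement. For nonincreasing streams, reverse the signs of these perturbations. QED

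*Proof of (ii).* Suppose that $C\le v_\alpha$ and $C\le v_\beta$, and let $\alpha<\delta<\beta$. Fix a stream $a$ and $\varepsilon>0$. Consider the one-sector economy on $[0,1]$ with

$$f(x)=\min\{x/\delta,1\},\qquad h(c)=v_\delta(a)+\varepsilon\sqrt c .$$

Consumption determines the path and $h$ is strictly concave and increasing, so optimal paths are unique. They are the orbits of a continuous policy $\varphi$. Saving more than $\delta$ is wasteful, so $\varphi$ maps $[0,\delta]$ into itself.

Suppose that $\varphi$ has no fixed point in $(0,\delta)$. Then $\varphi(x)-x$ has a constant sign there, and the optimal path from $x_0=\delta/2$ is monotone and nonconstant. Its consumption $c_t=x_t/\delta-x_{t+1}$ satisfies, for every $\theta\in(0,1)$,

$$v_\theta\big((c_t)_t\big)=\frac{1-\delta}{\delta}x_0+\frac{\theta-\delta}{\delta}\sum_t\theta^t(x_{t+1}-x_t).$$

Take $\theta=\alpha$ if the path rises and $\theta=\beta$ if it falls. The last term is then negative. By Jensen's inequality and $C\le v_\theta$, the path is strictly worse than staying at $x_0$, a contradiction.

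Hence an interior constant path is optimal. Its payoff is a constant $b\in[v_\delta(a),v_\delta(a)+\varepsilon]$. For the weight given by Lemma 2(i), varying $x_{t+1}$ yields $\pi_{t+1}=\delta\pi_t$. So $\gamma^\delta\in N(b)$, and $C(a)\le b$. Letting $\varepsilon\to0$ gives $C(a)\le v_\delta(a)$. QED

## D. PROOF OF PROPOSITION 2

*Proof.* Let $(w_t)$ be bounded and monotone, and put $u_t=(w_t-\delta w_{t+1})/(1-\delta)$. Then $v_\delta(u)=w_0$, and summation by parts gives, for every weight $\pi$,

$$\pi\cdot u-v_\delta(u)=\frac1{1-\delta}\sum_t(T_{t+1}-\delta T_t)(w_{t+1}-w_t). \tag{$*$}$$

Consider a strictly concave supermodular economy. Let $J_\delta$ and $\varphi_\delta$ be the value and policy functions for $v_\delta$. Both are nondecreasing, the latter by the argument of Topkis [19]. By the maximum theorem, $\varphi_\delta(x)$ is continuous in $\delta$. Given $x_0$, choose $\delta\in\mathcal D$ as follows.

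- If $\varphi_{\underline\delta}(x_0)\ge x_0$, take $\delta=\underline\delta$. The orbit of $\varphi_\delta$ is nondecreasing.
- Otherwise, if $\varphi_{\bar\delta}(x_0)\le x_0$, take $\delta=\bar\delta$. The orbit is nonincreasing.
- Otherwise, continuity gives $\delta$ with $\varphi_\delta(x_0)=x_0$. The orbit is constant.

Let $u$ be the stream of this orbit, and apply $(*)$ with $w_t=J_\delta(x_t)$. In all three cases, every term of the sum is nonnegative for $\pi\in\mathcal R(\mathcal D)$. For any feasible stream $a$, it follows that

$$C(u)\ge U^W_{\mathcal D}(u)\ge v_\delta(u)\ge v_\delta(a)\ge C(a).$$

The same argument applies to every tail, so $U$ is consistent. The path and the maximum of $C$ are the same for all criteria between the two bounds, including the bounds themselves.

Lemma 1 extends consistency and the equality of values to all supermodular economies. By (1), the value function of $U^W_{\mathcal D}$ solves (FE), whose operator is a contraction of modulus $\bar\delta$. QED

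## E. PROOF OF THEOREM 1

*Proof.* Proposition 2 shows that (c) implies (b) and (d), and that (d) implies (a). Clearly (b) implies (a). It remains to derive (c) from (a).

**Step 1: supporting weights are mixtures.** Let $\mathcal M$ be the set of weights $\int\gamma^\delta\,d\mu(\delta)$, where $\mu$ is a probability on $S$. This set is convex and $\ell^1$-compact.

Suppose that $\pi\in N(u)\setminus\mathcal M$. Separation gives a stream $e$ and $\eta>0$ with $\pi\cdot e=0$ and $v_\delta(e)\ge\eta$ on $S$. Unanimity yields $U(u+e)\ge U(u+\eta)>U(u)$, a contradiction. So $N(u)\subset\mathcal M$.

For a mixture, $T_t=\int\delta^t\,d\mu$. If two mixtures are proportional from some date $j$ on, the measures $\delta^j\mu$ and $\delta^j\mu'$ have proportional moments. Since $S$ is compact and excludes $0$, this forces $\mu=\mu'$.

**Step 2: the supporting weight does not depend on early payoffs.** Fix a strictly increasing stream $\bar u$ with limit $c$, and fix $\pi\in N(\bar u)$. Let $E$ be the set of strictly increasing streams that coincide with $\bar u$ from some date on. The claim is that $\pi\in N(u)$ for every $u\in E$.

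Say that $\sigma^ju=\sigma^j\bar u$, and put

$$Z=\{u+e:\ e_t=0\text{ for }t<j,\ \pi\cdot e=0\}.$$

Suppose that $u$ does not maximize $U$ on $Z$. Apply the proof of Lemma 2(ii) to the dates $t\ge j$. It gives a finitely supported $e$, vanishing before $j$, with $\pi\cdot e<0$ and $U(u+\varepsilon e)>U(u)$ for all $\varepsilon\in(0,1]$. For small $\varepsilon$, both $u+\varepsilon e$ and $\bar u+\varepsilon e$ are increasing.

By iterating Proposition 1(i), the value of a monotone stream $a$ is a function of $a_0,\dots,a_{j-1}$ and $C(\sigma^ja)$, strictly increasing in the last argument. The perturbation must therefore raise the constant equivalent of the common tail. Hence $U(\bar u+\varepsilon e)>U(\bar u)$, contrary to $\pi\in N(\bar u)$.

So $u$ maximizes $U$ on $Z$. Lemma 2(i) gives $\pi'\in N(u)$ that vanishes on the linear space $Z-u$. It is thus proportional to $\pi$ from date $j$ on. By Step 1, $\pi'=\pi$.

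**Step 3: linearity on monotone streams.** Every nondecreasing $a$ with $\sup a<c$ is a bounded pointwise limit of elements of $E$: use $a_t+t/n^2$ before date $n$ and $\bar u_t$ afterwards. For two such streams, Step 2 and U3 show that $\pi\cdot a<\pi\cdot b$ implies $U(a)\le U(b)$. Comparing with constants gives $C(a)=\pi\cdot a$.

Proposition 1(i) now reads $\pi\cdot a=\pi_0a_0+T_1\,\pi\cdot\sigma a$. Streams with a single upward jump give $T_{t+1}=T_1T_t$, so $\pi$ is geometric. The limit $c$ was arbitrary and the corresponding sets of streams are nested. There is therefore one factor $\underline\delta$ with $C=v_{\underline\delta}$ on all nondecreasing streams.

The same argument with decreasing streams gives $\bar\delta$ with $C=v_{\bar\delta}$ on all nonincreasing streams.

**Step 4: the lower bound.** Let $u$ be any stream and let $\pi\in N(u)$, with mixing measure $\mu$. For monotone $e$ and $\lambda>0$, the stream $a=\pi\cdot u+\lambda(e-\pi\cdot e)$ satisfies $\pi\cdot a=\pi\cdot u$. Hence

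$$C(u)\ge C(a)=\pi\cdot u+\lambda\big(C(e)-\pi\cdot e\big).$$

Letting $\lambda\to\infty$ gives $C(e)\le\pi\cdot e$. Streams with one jump then give $\underline\delta^{\,t}\le T_t\le\bar\delta^{\,t}$.

In particular $\underline\delta\le\bar\delta$, and $\mu$ is carried by $S\cap(0,\bar\delta]$. Put $\mathcal D=[\underline\delta,\bar\delta]$. The ratios $T_{t+1}/T_t$ are at most $\bar\delta$. They are nondecreasing by the Cauchy–Schwarz inequality, and the first is at least $\underline\delta$. So $\pi\in\mathcal R(\mathcal D)$, and

$$C(u)\ge\pi\cdot u\ge U^W_{\mathcal D}(u).$$

**Step 5: the upper bound.** Lemma 2(iv) gives $C\le v_{\underline\delta}$ and $C\le v_{\bar\delta}$. Proposition 1(ii) then gives $C\le U^{MM}_{\mathcal D}$. For $\delta\in\mathcal D$, it follows that $\gamma^\delta\in N(0)\subset\mathcal M$. Moments determine the mixing measure, so $\delta\in S$. This proves (c).

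The interval is unique because (c) implies $\underline\delta=C(0,1,1,\dots)$ and $\bar\delta=-C(0,-1,-1,\dots)$. If $\underline\delta=\min S$, the measure $\mu$ of Step 4 is carried by $\mathcal D$, and so $C(u)\ge\pi\cdot u\ge U^{MM}_{\mathcal D}(u)$. QED

## F. PROOF OF THEOREM 2

*Proof.* Statements (a) and (b) are equivalent by Lemma 1.

**Necessity.** Assume (a). Equation (2) is Proposition 1(i). For (3), define

$$U^0(a)=\lim_{\varepsilon\downarrow0}U(\varepsilon a)/\varepsilon\ \ge\ U(a).$$

This function is finite, concave and positively homogeneous, and it fixes constants. Superadditivity gives

$$U(a-b)\le U^0(a)-U^0(b)\le-U(b-a),$$

so $U^0$ is a variational criterion.

For nondecreasing $a$, equation (2) yields $U^0(a)=(1-\underline\delta)a_0+\underline\delta U^0(\sigma a)$. Iterating gives $U^0(a)=v_{\underline\delta}(a)$. By Lemma 2(iv), $U\le U^0\le v_{\underline\delta}$. Likewise $U\le v_{\bar\delta}$, and Proposition 1(ii) gives (3).

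**Sufficiency, Step 1: a recursive criterion.** Assume (c). For each $B>0$, the aggregator $A$ maps $[-B,B]^2$ into $[-B,B]$ and is a uniform contraction in its second variable there. Hence

$$\tilde U(u)=\lim_nA\big(u_0,A(u_1,\dots A(u_n,0)\dots)\big)$$

exists uniformly on bounded sets. It is a variational criterion, and $\tilde U(u)=A(u_0,\tilde U(\sigma u))$ for every $u$. By (2) and the contraction property, $U=\tilde U$ on monotone streams.

Since $\tilde U$ is recursive, tails of its optimal paths are optimal and its value function $\tilde J$ solves (4). The contraction property excludes any other bounded solution.

**Step 2: Euler equations.** Consider a regular economy, a stock $x_0>0$, and a path that maximizes $\sum_t\pi_th(c_t)$ for a strictly positive weight $\pi$. Consumption is positive at some date. If it were zero at another, there would be two adjacent dates with exactly one zero. A small transfer toward the zero would be an improvement, because $h'(0+)=\infty$.

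So all consumptions are positive, and $0<x_t<M$ for $t\ge1$. Therefore

$$\pi_th'(c_t)=\pi_{t+1}h'(c_{t+1})f'(x_{t+1}). \tag{7}$$

In particular, the path determines $\pi$.

Apply this to the $\tilde U$-optimal path from $x>0$, with the weight $\pi$ of Lemma 2(i). Put $q(x)=\pi_0h'(c_0)f'(x)$. Let $P(x')$ be the largest value of $\pi\cdot a$ over streams feasible from $x'$. The function $P$ is concave, and near $x$,

$$P(x')\ge P(x)+\pi_0\big[h(f(x')-x_1)-h(c_0)\big].$$

For $x<M$, this gives $P'(x)=q(x)$, as in Benveniste & Scheinkman [3]. By Lemma 2(iii),

$$\tilde J(x')-\tilde J(x)\le P(x')-P(x)\le q(x)(x'-x).$$

The function $\tilde J$ is strictly increasing and strictly concave. So $q$ is strictly decreasing on $(0,M)$.

**Step 3: optimal streams are monotone.** Write $c=c_0$, $y=x_1$ and $d=T_1$. By (7), the weight of the path from $y$ is $\sigma\pi/d$. Hence

$$(1-d)h'(c)=d\,q(y),\qquad d\in\partial g\big(\tilde J(y)-h(c)\big). \tag{8}$$

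The inclusion follows from Lemma 2(iii), by adding a constant to all payoffs after date 0.

Let $(\hat c,\hat y,\hat d)$ correspond to a larger initial stock, so that $\hat c+\hat y>c+y$.

- If $\hat y\le y$, then $\hat c>c$. The argument of $g$ falls strictly, so $\hat d\ge d$. This gives $(1-\hat d)h'(\hat c)<\hat d\,q(\hat y)$.
- If $\hat c\le c$, then $\hat y>y$. The argument of $g$ rises strictly, so $\hat d\le d$. This gives $(1-\hat d)h'(\hat c)>\hat d\,q(\hat y)$.

Both cases contradict (8). Saving and consumption are thus strictly increasing in the stock. Every $\tilde U$-optimal stream $u$ is therefore strictly monotone or constant.

**Step 4: return to $U$.** If $u$ is strictly monotone, small finitely supported perturbations of $u$ are monotone. The two criteria agree on them, so $\pi$ supports $U$ at $u$ by Lemma 2(ii).

If $u$ is constant, so is the path, and (7) makes $\pi$ geometric. By (8), its factor lies in $\partial g(0)=\mathcal D$. By (3), $\pi$ again supports $U$ at $u$.

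In both cases the path is $U$-optimal and $U(u)=\tilde U(u)$. From $x_0=0$ there is only one path. Hence $U$ is consistent and $J=\tilde J$ in regular economies. Lemma 1 extends both conclusions to all one-sector economies. QED

## G. PROOF OF THEOREM 3

Write $U=U_\Delta$. The statements about (FE) follow from Theorem 2, Proposition 2 and (1), respectively.

*Proof of (i).* By separation, (3) means that $\mathcal G(\mathcal D)\subset\Delta$. By iteration, (2) means that $U=v_{\underline\delta}$ on nondecreasing streams and $U=v_{\bar\delta}$ on nonincreasing streams. For monotone $u$,

$$\pi\cdot u=u_0+\sum_{t\ge1}T_t(u_t-u_{t-1}).$$

Given (3), condition (2) is therefore equivalent to $\Delta\subset\mathcal B(\mathcal D)$. Theorem 2 concludes. QED

*Proof of (ii).* Sufficiency is Proposition 2. For necessity, the conclusions of (i) are available. Let $(s,\delta)$ be either $(1,\underline\delta)$ or $(-1,\bar\delta)$. It must be shown that $s(T_{j+1}-\delta T_j)\ge0$ for all $j$ and all $\pi\in\Delta$.

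**Step 1: an economy with an explicit policy.** Fix $\alpha,z\in(0,1)$ and put $\kappa=1/(\alpha\delta)-1$. Let $\ell$ be a $C^1$, strictly concave, increasing function on $\mathbb R$ that equals $\ln$ on $[\kappa z,\infty)$. On $X=\{s\xi:z\le\xi\le2\}$, let $\Gamma\equiv X$ and

$$V(x,y)=\frac{x-\delta y}{1-\delta}+\varepsilon\,\ell\Big(\frac{(sx)^\alpha}{\alpha\delta}-sy\Big).$$

For small $\varepsilon\in(0,1)$, this is a strictly concave supermodular economy with $V_1>0>V_2$.

For $\xi\in[z,1]$, let $\chi^\xi$ be the path $x_t=s\xi^{\alpha^t}$ and let $u^\xi$ be its stream. Direct substitution gives

$$V_2(x_t,x_{t+1})+\delta V_1(x_{t+1},x_{t+2})=0. \tag{9}$$

The derivatives are bounded, so $\chi^\xi$ is the unique optimal path for $v_\delta$. Let $J_\delta$ be the value function for $v_\delta$. It is continuous and strictly increasing.

The first payoff of $\chi^\xi$ is $s(\xi-\delta\xi^\alpha)/(1-\delta)+\varepsilon\ln(\kappa\xi^\alpha)$. Its derivative at $\xi=1$ has the sign of $s$. For $\xi$ near $1$, the stream $su^\xi$ is therefore nondecreasing, and (i) gives $U(u^\xi)=v_\delta(u^\xi)$.

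**Step 2: continuation.** Let $Y$ be the closed set of $\xi\in[z,1]$ with $U(u^\xi)=v_\delta(u^\xi)$. Since $U\le v_\delta$, the path $\chi^\xi$ is $U$-optimal for $\xi\in Y$. Let $\hat\xi<1$ be the least number with $[\hat\xi,1]\subset Y$, and suppose that $\hat\xi>z$.

Take $\xi$ slightly below $\hat\xi$, and put $x=s\xi$ and $y=\varphi(x)$. Then

$$sy\in(\hat\xi,1),\qquad s\big(J_\delta(y)-V(x,y)\big)>0 .$$

Indeed, both properties hold at $\xi=\hat\xi$, where $(1-\delta)(J_\delta(y)-V(x,y))=J_\delta(y)-J_\delta(x)$. They persist nearby because $\varphi$ is continuous.

By consistency, the optimal path from $x$ continues along $\chi^{sy}$. Let $u$ be its stream and $\pi\in\Delta$ its weight from Lemma 2(i). The first order conditions in $x_t$, $t\ge2$, together with (9), give $\pi_t=\delta\pi_{t-1}$ for $t\ge2$. Thus

$$0\ge U(u)-v_\delta(u)=(T_1-\delta)\big(J_\delta(y)-V(x,y)\big).$$

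The definition of $\mathcal D$ gives $s(T_1-\delta)\ge0$. So $T_1=\delta$ and $\pi=\gamma^\delta$. The optimal path is then $\chi^\xi$, and $\xi\in Y$. This holds for all $\xi$ slightly below $\hat\xi$, a contradiction. Hence $z\in Y$.

**Step 3: isolating one date.** Let $\varepsilon\to0$ and apply $(*)$ with $w_t=sz^{\alpha^t}$. For every $\pi\in\Delta$,

$$s\sum_t(T_{t+1}-\delta T_t)\big(z^{\alpha^{t+1}}-z^{\alpha^t}\big)\ge0 .$$

Choose $z=\exp(-\alpha^{-j-1/2})$ and let $\alpha\to0$. The increments are nonnegative, their sum is below one, and the increment at $t=j$ tends to one. Hence $s(T_{j+1}-\delta T_j)\ge0$. QED

*Proof of (iii).* Sufficiency follows from (1). For necessity, (ii) gives $\Delta\subset\mathcal R(\mathcal D)$. Write $d_t=T_{t+1}/T_t\in\mathcal D$ for the successive discount factors of a weight in $\Delta$.

**Step 1: a stream with separated scales.** Fix $n$ and signs $s_0,\dots,s_{n-1}\in\{-1,1\}$. Choose positive numbers $a_t,\theta_t$ backward from $t=n-1$. At stage $t$, the *later slopes* are the numbers $a_r$ with $t<r<n$ and the numbers $1/(1-d)$ with $d\in\mathcal D$. Require that

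- $a_t>\theta_t>$ every later slope, if $s_t=-1$;
- $a_t<\theta_t<$ every later slope, if $s_t=1$.

For large $L$, put $u_t=s_tL^{n-t}$ and $x_t=u_t/\theta_t$ for $t<n$. Put $u_t=x_t=0$ for $t\ge n$. Choose $\pi\in N(u)\subset\Delta$, and set $a_t=1/(1-d_t)$ for $t\ge n$. For every $t$, define

$$b_t=\frac{\pi_{t+1}a_{t+1}}{\pi_t},\qquad P_t(x,y)=u_t+a_t(x-x_t)-b_t(y-x_{t+1}).$$

The $b_t$ are positive and bounded independently of $L$, because $\pi\in\mathcal R(\mathcal D)$. Write $P^d(x,y)=(x-dy)/(1-d)$. For $t\ge n$, one has $P_t=P^{d_t}$.

For $t<n$ and $r>t$,

$$\begin{aligned}
P_t(x_r,x_{r+1})-u_r&=u_t(1-a_t/\theta_t)+O(L^{n-t-1}),\\
P_r(x_t,x_{t+1})-u_t&=u_t(a_r/\theta_t-1)+O(L^{n-t-1}).
\end{aligned}$$

Both expressions are positive for large $L$. The second remains positive when $P_r$ is replaced by any $P^d$ with $d\in\mathcal D$.

**Step 2: an economy in which this stream is optimal.** Let $X$ be a compact interval with all the $x_t$ in its interior, and let $\Gamma\equiv X$. Define $V$ as the minimum of the $n+2$ functions

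$$P_t(x,y)-\varepsilon\|(x,y)-(x_t,x_{t+1})\|^2\quad(t<n),\qquad P^d(x,y)-\varepsilon\|(x,y)\|^2\quad(d=\underline\delta,\bar\delta).$$

For small $\varepsilon$, this is a strictly concave economy with the following properties.

- $V\le P_t$ for every $t$, with equality at $(x_t,x_{t+1})$. For $t\ge n$, this uses the fact that $P^d$ lies between $P^{\underline\delta}$ and $P^{\bar\delta}$.
- For $t<n$, $V$ is differentiable at $(x_t,x_{t+1})$, with gradient $(a_t,-b_t)$.
- $V(\xi,\xi)=\xi-2\varepsilon\xi^2$ for $\xi$ near $0$.

For any path $(x'_t)$ from $x_0$, the relation $\pi_tb_t=\pi_{t+1}a_{t+1}$ makes $\sum_t\pi_tP_t(x'_t,x'_{t+1})$ telescope to $\pi\cdot u$. Since $\pi\in N(u)$, the path $(x_t)$ is the optimal one.

**Step 3: the tails identify the discount factors.** Fix $j<n$. By consistency, the tail from $x_j$ is optimal. Let $(\rho_t)_{t\ge j}\in N(\sigma^ju)$ be its weight from Lemma 2(i), indexed by the original dates.

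Vary each of $x_{j+1},\dots,x_{n-1}$ separately, and then all the $x_t$ with $t\ge n$ together. This gives

$$\rho_tb_t=\rho_{t+1}a_{t+1}\quad(j\le t\le n-2),\qquad \rho_{n-1}b_{n-1}=\sum_{t\ge n}\rho_t .$$

The weight $\pi$ satisfies the same equations, because $\pi_na_n=T_n$. Hence $\rho_j=\pi_j/T_j=1-d_j$.

By Lemma 2(iii), $U(\sigma^ju)=\sum_{t\ge j}\rho_tu_t$. Dividing by $L^{n-j}$ gives

$$s_j(1-d_j)=U(s_j,0,0,\dots)+O(1/L).$$

Now $U(-1,0,0,\dots)=-(1-\underline\delta)$ and $U(1,0,0,\dots)=1-\bar\delta$. As $L\to\infty$, therefore, $d_j\to\underline\delta$ if $s_j=-1$, and $d_j\to\bar\delta$ if $s_j=1$.

**Step 4: conclusion.** Let $L\to\infty$ and then $n\to\infty$. By compactness, $\Delta$ contains every weight whose factors $d_t$ all lie in $\{\underline\delta,\bar\delta\}$.

Take any weight in $\mathcal R(\mathcal D)$, so that $\pi_t=d_0\cdots d_{t-1}(1-d_t)$ with $d_t\in\mathcal D$. Draw independent factors in $\{\underline\delta,\bar\delta\}$ with means $d_t$. The resulting random weight lies in $\Delta$ and has expectation $\pi$. Since $\Delta$ is closed and convex, $\pi\in\Delta$. QED
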